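# Marked Indices and CQ-Free Optimality Criteria for Mixed-Integer Convex Copositive Programming Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex function of $q$ integer and $d$ continuous variables under the constraint that a matrix $G(x)$ be copositive, where $t^\top G(x)t$ is concave in $x$ for each $t\ge0$. For linear data and $q=0$, Kostyukova, Tchemisova and Dudina characterized optimality without constraint qualifications in terms of immobile indices. We give such a characterization for the whole class, and it does not presuppose that the immobile indices are known. It uses *marked indices*: points of the standard simplex equipped with a coordinate direction, each defining a two-term lexicographic inequality. In every feasible problem, at most $2^q(d+1)-1$ such inequalities can replace the copositive constraint without changing the optimal value. Optimality of a feasible point is characterized by $2^q$ finite chains of multipliers built from them. Both numbers are best possible, and no continuity or boundedness is assumed. For a linear problem in $n$ continuous variables, the same $n$ indices give the multiplier and prove the immobility on which it relies. We also obtain a dual problem that has no gap and attains its value, and we show that the finite reduction fails for every nonpolyhedral closed convex index cone.

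**Keywords** Copositive programming · Mixed-integer convex programming · Optimality conditions · Constraint qualification · Immobile index · Helly number · Strong duality

**Mathematics Subject Classification (2020)** 90C25 · 90C11 · 90C34 · 90C46 · 52A35

## 1 Introduction

Let $\mathcal S^p$ be the space of real symmetric matrices of order $p$, and let

$$\mathcal{COP}:=\{D\in\mathcal S^p:\ t^\top Dt\ge0\ \ \forall t\in\mathbb R^p_+\}$$

be the copositive cone. This paper is concerned with the problem

$$\inf f(x)\quad\text{s.t.}\quad G(x)\in\mathcal{COP},\quad x\in C\cap(\mathbb Z^q\times\mathbb R^d), \tag{1}$$

where the set $C$ and the function $f$ are convex, and $t^\top G(x)t$ is concave in $x$ for every $t\in\mathbb R^p_+$. We put $n:=q+d$. The class (1) contains linear copositive programming, whose applications are surveyed in [9], as well as mixed-integer semidefinite programming.

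Even for linear data and $q=0$, the Karush–Kuhn–Tucker conditions may fail at an optimal solution. They do hold under a constraint qualification (CQ) such as the Slater condition [1]. Borwein and Wolkowicz [7] removed the CQ from abstract convex programs by passing to the minimal face of the cone. For linear copositive problems, Kostyukova, Tchemisova and Dudina [16] found an explicit criterion. They add to the usual multiplier one term for each vertex of the convex hull of the *immobile indices*, the indices of the constraints that are active on the whole feasible set. Their theorem is our starting point.

Kostyukova and Tchemisova later described the faces of $\mathcal{COP}$, with consequences for the feasible sets of convex copositive problems [12], and gave regularization algorithms for linear problems [14]. In [13] they constructed an exact dual of the linear problem, similar to Ramana's semidefinite dual [22], in which the immobile indices do not appear. It has several levels, and its construction introduces up to $n+1$ new indices at each level. By [15], $2n$ levels suffice. These results do not treat integer variables.

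For finitely many convex constraints and mixed-integer variables, Baes, Oertel and Weismantel [4] characterized optimality through lattice-free polyhedra under a mixed-integer Slater condition. Basu et al. [5] related optimality certificates for convex minimization to Helly numbers. Subadditive duals of conic mixed-integer problems are exact under strict feasibility or dual feasibility assumptions [11, 21].

Hoffman's argument [10] shows that $2^q(d+1)-1$ members of a *finite* family of convex constraints determine the value of a feasible mixed-integer problem. For infinite families in continuous variables, reductions of this kind are known under Slater-type assumptions [6, 17]. They fail for (1): no finite set of inequalities $t^\top G(x)t\ge0$ need give the optimal value, even in a strictly feasible problem (Example 1).

We show that a small change in these inequalities repairs the reduction. To an index $t$ we attach a coordinate $k$, and we require $e_k^\top G(x)t\ge0$ at those points where $t^\top G(x)t=0$. The resulting constraint is valid whether or not $t$ is immobile, and it is convex, though in general not closed. We prove the following.

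- In a feasible problem (1), at most $2^q(d+1)-1$ such constraints give the exact optimal value. More generally, $h-1$ suffice when the variables range over a set with Helly number $h$ (Theorem 2).
- Optimality in (1) is characterized by $2^q$ chains of multipliers formed from these indices (Theorem 3). This extends the criterion of [16] to nonlinear convex data and to integer variables, which may be unbounded.
- In the setting of [16], $n$ indices in total suffice for the multiplier and for the proof that the indices in its additional terms are immobile (Corollary 1).
- The numbers of indices and of chains cannot be lowered. The orthant can be replaced by any polyhedral cone, but the finite reduction fails for every other closed convex cone (Section 4).

Several ideas in the proofs come from earlier work. The argument with supports in Lemma 1 is adapted from [12, 13]. Lemma 2 is a variant of Averkov's bound on the number of facets of maximal $S$-free sets [2]. Lexicographic multipliers occur in [19], and our chains are sparse forms of the facial reduction sequences of [18] and of the dual solutions of [13].

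Section 2 states the problem and proves three lemmas. The optimality criteria are in Section 3. Section 4 gives examples showing that they are sharp, Section 5 treats duality, and Section 6 concludes.

## 2 Mixed-Integer Convex Copositive Programming Problem

### 2.1 Problem Statement and the Known Criterion

Put $P:=\{1,\dots,p\}$. Let $e_k$, $k\in P$, be the coordinate vectors of $\mathbb R^p$, let $\mathbf e$ be their sum, and let

$$T:=\{t\in\mathbb R^p_+:\ \mathbf e^\top t=1\}.$$

We write $\Omega\bullet D:=\operatorname{trace}(\Omega D)$. Thus $(tu^\top)\bullet D=u^\top Dt$.

Throughout the paper, $C\subset\mathbb R^n$ is convex, $S\subset C$ is nonempty, and $f:C\to\mathbb R$. The map $G:C\to\mathcal S^p$ is such that $t^\top G(\cdot)t$ is concave for every $t\in T$. Equivalently, for every convex combination of points $x^l\in C$,

$$G\Big(\sum_l\gamma_lx^l\Big)-\sum_l\gamma_lG(x^l)\in\mathcal{COP}. \tag{2}$$

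We consider the problem

$$\inf f(x)\quad\text{s.t.}\quad x\in S\cap X,\qquad X:=\{x\in C:\ t^\top G(x)t\ge0\ \ \forall t\in T\}. \tag{3}$$

The set $X$ is convex.

Problem (1) is the case where $f$ is convex and $S=C\cap(\mathbb Z^q\times\mathbb R^d)$. We then write $x=(z,y)$ with $z\in\mathbb R^q$ and $y\in\mathbb R^d$. If $q=0$, the set $\mathbb Z^q=\mathbb R^q$ is a single point. We call (1) *linear* if

$$C=\mathbb R^n,\qquad f(x)=c^\top x,\qquad G(x)=\mathcal A(x):=A_0+\sum_{m=1}^nx_mA_m.$$

For a feasible linear problem with $q=0$, let

$$T_{im}:=\{t\in T:\ t^\top\mathcal A(x)t=0\ \ \forall x\in X\}$$

be the set of immobile indices. Its convex hull is a polytope, possibly empty [16, Lemma 1]. Denote the vertices by $\tau(j)$, $j\in J$.

**Theorem 1** ([16, Theorem 2]) *Let problem (1) be linear with $q=0$. A point $x^0\in X$ is optimal iff some matrix*

$$\Omega=\sum_{i\in I}t(i)t(i)^\top+\sum_{j\in J}\tau(j)\lambda(j)^\top,\qquad t(i),\lambda(j)\in\mathbb R^p_+,\quad |I|\le n, \tag{4}$$

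*satisfies*

$$\Omega\bullet A_m=c_m,\quad m=1,\dots,n,\qquad \Omega\bullet\mathcal A(x^0)=0. \tag{5}$$

Our proofs do not use this theorem. It will follow from Corollary 1.

### 2.2 Marked Indices

Write $(a,b)\succeq0$ if $a>0$, or if $a=0$ and $b\ge0$. Such pairs form a convex cone. A *marked index* is a pair $(t,k)\in T\times P$. Its *marked inequality* is the following condition on $D\in\mathcal S^p$:

$$\big(t^\top Dt,\ e_k^\top Dt\big)\succeq0. \tag{6}$$

Every copositive $D$ satisfies (6), as one sees by expanding $(t+\varepsilon e_k)^\top D(t+\varepsilon e_k)\ge0$ for small $\varepsilon\ge 0$.

For a finite set $M$ of marked indices, let $\mathcal K(M)$ be the convex cone of matrices satisfying (6) for all $(t,k)\in M$, and put

$$X(M):=\{x\in C:\ G(x)\in\mathcal K(M)\}.$$

Since $\mathcal{COP}\subset\mathcal K(M)$, we have $X\subset X(M)$, and (2) shows that $X(M)$ is convex.

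**Lemma 1** *Let $\mathcal C\subset\mathcal S^p$ be a convex set containing no copositive matrix. Then $\mathcal C\cap\mathcal K(M)=\emptyset$ for some finite set $M$ of marked indices.*

*Proof* For finite $F\subset T$, put $\mathcal C_F:=\mathcal C\cap\mathcal K(F\times P)$. These sets are convex and decrease as $F$ grows. Suppose that all of them are nonempty.

Call $\tau\in T$ *finitely immobile* if there is a finite $F$ such that $\tau^\top D\tau=0$ for all $D\in\mathcal C_F$. For each subset of $P$ that is the support of a finitely immobile index, choose one such index. Let $V$ be the finite, possibly empty, set of chosen indices. Take a finite $F\supset V$ so large that $\tau^\top D\tau=0$ for all $\tau\in V$ and $D\in\mathcal C_F$. The marked inequalities give

$$\tau^\top D\tau=0,\quad D\tau\ge0\qquad\forall\tau\in V,\ \forall D\in\mathcal C_F. \tag{7}$$

Let $T_*$ consist of those $t\in T$ whose support contains the support of no $\tau\in V$. It is a union of faces of $T$, hence compact. We claim that $\mathcal C_F$ meets the convex cone

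$$\mathcal O:=\{D\in\mathcal S^p:\ t^\top Dt>0\ \ \forall t\in T_*\}.$$

This is clear if $T_*=\emptyset$. Otherwise, suppose that the two sets are disjoint. Since $\mathbf e\mathbf e^\top\in\mathcal O$, separation gives a nonzero $U\in\mathcal S^p$ with $U\bullet D\le0$ on $\mathcal C_F$ and $U\bullet D\ge0$ on $\mathcal O$. The second inequality extends to

$$\operatorname{cl}\mathcal O=\{D:\ t^\top Dt\ge0\ \ \forall t\in T_*\}.$$

The matrices $tt^\top$, $t\in T_*$, form a compact subset of a hyperplane not containing the origin, so the convex cone they generate is closed. Therefore $U=\sum_{i=1}^N\gamma_it(i)t(i)^\top$ with $N\ge1$, $\gamma_i>0$ and $t(i)\in T_*$.

Put $F':=F\cup\{t(1),\dots,t(N)\}$. For $D\in\mathcal C_{F'}$, the terms $\gamma_it(i)^\top Dt(i)$ are nonnegative and their sum is nonpositive. Thus $t(1)$ is finitely immobile, and it has the same support as some $\tau\in V$. This contradicts $t(1)\in T_*$ and proves the claim.

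Take $D\in\mathcal C_F\cap\mathcal O$. Since $D$ is not copositive, there is $t\ge0$ with $t^\top Dt<0$. Choose one with minimal support, and scale it to lie in $T$. Then $t\notin T_*$, so its support contains that of some $\tau\in V$. Let $\gamma>0$ be the largest number with $t':=t-\gamma\tau\ge0$. The support of $t'$ is smaller than that of $t$. By (7),

$$(t')^\top Dt'=t^\top Dt-2\gamma(t')^\top D\tau<0,$$

which contradicts the choice of $t$. $\square$

The set $\mathcal C$ in this lemma need not be closed or bounded. We will need this generality for the sets produced in the next subsection.

### 2.3 Helly Numbers and a Partition Property

The *Helly number* $h(S)$ is the least $h$ with the following property: every finite family of convex sets without a common point in $S$ has a subfamily of at most $h$ members without a common point in $S$. If there is no such $h$, then $h(S)=\infty$. It is known that

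$$h(\mathbb Z^q\times\mathbb R^d)=2^q(d+1). \tag{8}$$

This is Helly's theorem for $q=0$ and Doignon's theorem [8] for $d=0$. For the general case, see [3, 10].

The definition gives $h(S\cap B)\le h(S)$ for convex $B$, and $h(S_1\cup S_2)\le h(S_1)+h(S_2)$. In particular, finite unions of convex sets have finite Helly number. Such unions arise, for example, from cardinality constraints.

**Lemma 2** *Let $h(S)\le h<\infty$, and let $Y$ be a convex set disjoint from $S$. Then $S$ can be partitioned into $h$ classes, some possibly empty, whose convex hulls are disjoint from $Y$.*

*Proof* We may assume $Y\ne\emptyset$. For a nonempty finite $E\subset Y$, let $\Gamma_E$ be the set of maps $S\to\{1,\dots,h\}$ such that the convex hull of the preimage of each value is disjoint from $\operatorname{conv}E$.

The polytope $\operatorname{conv}E$ is an intersection of finitely many closed half-spaces and contains no point of $S$. Hence at most $h$ of these half-spaces have no common point in $S$. Number them, and assign to each point of $S$ the number of a half-space that does not contain it. Each class then lies in an open half-space disjoint from $\operatorname{conv}E$. Thus $\Gamma_E\ne\emptyset$.

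If a map is not in $\Gamma_E$, its values at finitely many points of $S$ already show this. Hence $\Gamma_E$ is closed in the compact product space $\{1,\dots,h\}^S$. Since $\Gamma_{E\cup E'}\subset\Gamma_E\cap\Gamma_{E'}$, the sets $\Gamma_E$ have the finite intersection property. A map belonging to all of them gives the required partition. $\square$

### 2.4 Chains of Multipliers

Let $M=\{(t(i),k(i)):\ i\in I\}$ be a finite set of marked indices, and abbreviate

$$a_i(D):=t(i)^\top Dt(i),\qquad b_i(D):=e_{k(i)}^\top Dt(i).$$

A *chain on $M$ of length $r\ge0$* is a sequence $\omega=(\Omega_1,\dots,\Omega_{r+1})$ of matrices

$$\Omega_j=\sum_{i\in I}\alpha_{ji}\,t(i)t(i)^\top+\sum_{i\in I_{j-1}}\beta_{ji}\,t(i)e_{k(i)}^\top,\qquad\alpha_{ji},\beta_{ji}\ge0, \tag{9}$$

where $I_0:=\emptyset$ and $I_j:=I_{j-1}\cup\{i\in I:\alpha_{ji}>0\}$. Thus the mark of an index may be used only after that index has appeared in an earlier member of the chain.

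For $D\in\mathcal S^p$, define

$$\omega[D]:=\begin{cases}+\infty,&\text{if the first nonzero number among }\Omega_1\bullet D,\dots,\Omega_r\bullet D\text{ is positive},\\ -\infty,&\text{if it is negative},\\ \Omega_{r+1}\bullet D,&\text{if all these numbers vanish}.\end{cases}$$

The *Lagrangian* of the chain is

$$L_\omega(x):=f(x)-\omega[G(x)],\qquad x\in C.$$

A chain of length zero is a completely positive matrix, and $L_\omega$ is then the usual Lagrangian.

**Proposition 1** *Let $\omega$ be a chain on $M$, let $D\in\mathcal K(M)$, and let $0\le j\le r$. If $\Omega_l\bullet D=0$ for all $l\le j$, then $a_i(D)=0$ for $i\in I_j$, and $\Omega_{j+1}\bullet D\ge0$. Consequently, $\omega[D]\ge0$, and $L_\omega\le f$ on $X(M)$.*

*Proof* Suppose that $a_i(D)=0$ for $i\in I_j$, which is true for $j=0$. By (6), $b_i(D)\ge0$ for these $i$, so all terms of $\Omega_{j+1}\bullet D$ are nonnegative. If their sum is zero, then $a_i(D)=0$ for $i\in I_{j+1}$. Induction completes the proof. $\square$

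For the converse we use two facts about a nonempty convex set $W$ and a polyhedral cone $\Pi$ in a finite-dimensional space. They are special cases of [23, Theorems 20.2 and 28.2]. Here $\Pi^*$ is the set of linear forms that are nonnegative on $\Pi$, and $\operatorname{ri}$ denotes the relative interior.

- **(F1)** If $\Pi\cap\operatorname{ri}W=\emptyset$, then some $\psi\in\Pi^*$ is nonpositive on $W$ and negative at some point of $W$.
- **(F2)** If $\Pi\cap\operatorname{ri}W\ne\emptyset$ and a linear form $\chi$ vanishes on $\Pi\cap W$, then $\chi+\psi'\le0$ on $W$ for some $\psi'\in\Pi^*$.

**Lemma 3** *Let $f$ be convex, $B\subset C$ convex, $M$ a finite set of marked indices, and $v\in\mathbb R$. If $f\ge v$ on $B\cap X(M)$, then there is a chain $\omega$ on $M$ of length at most $3|M|$ such that $L_\omega\ge v$ on $B$.*

*Proof* In the space $\mathbb R^I\times\mathbb R^I\times\mathbb R$ with coordinates $(a,b,u)$, let $W_0$ be the convex hull of the points

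$$w(x):=\big((a_i(G(x)))_{i\in I},\ (b_i(G(x)))_{i\in I},\ v-f(x)\big),\qquad x\in B.$$

No point of $W_0$ satisfies

$$u>0,\qquad(a_i,b_i)\succeq0\quad\forall i\in I. \tag{10}$$

Indeed, if a convex combination $\sum_l\gamma_lw(x^l)$ did, then $\bar x:=\sum_l\gamma_lx^l$ would lie in $B\cap X(M)$ by (2), and convexity would give $f(\bar x)<v$.

The coefficients of a member $\Omega_j$ in (9) define a linear form $\phi_j:=\sum_i\alpha_{ji}a_i+\sum_i\beta_{ji}b_i$, with $\phi_j(w(x))=\Omega_j\bullet G(x)$. Suppose that $\phi_1,\dots,\phi_j$ have been constructed, where $j\ge0$, and that

$$\phi_l\le0\ \text{ on }W_{l-1},\qquad W_l:=\{w\in W_{l-1}:\phi_l(w)=0\},\qquad l=1,\dots,j.$$

If $W_j=\emptyset$, we stop with $r:=j$ and $\Omega_{r+1}:=0$. Otherwise, consider

$$\Pi_j:=\{(a,b,u):\ a\ge0,\ u\ge0,\ b_i\ge0\ \ \forall i\in I_j\}.$$

The elements of $\Pi_j^*$ are the forms $\psi=\phi+\theta u$, where $\theta\ge0$ and the coefficients of $\phi$ are admissible for the next member of the chain. We claim that one of these forms is nonpositive on $W_j$ and has at least one of the following properties:

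1. $\theta>0$;
2. $\psi$ does not vanish identically on $W_j$;
3. the coefficient of $a_i$ is positive for some $i\notin I_j$.

If $\Pi_j\cap\operatorname{ri}W_j=\emptyset$, then (F1) gives a form with property 2. In the opposite case, one of the coordinates $u$ and $a_i$, $i\notin I_j$, vanishes on all of $\Pi_j\cap W_j$. For if each were positive at some point of this set, the average of those points would satisfy (10). Applying (F2) to that coordinate $\chi$ gives a form $\psi=\chi+\psi'$ with property 1 or 3. The claim is proved.

If $\theta>0$, we scale $\psi$ so that $\theta=1$, and stop with $r:=j$ and $\phi_{r+1}:=\phi$. If $\theta=0$, we put $\phi_{j+1}:=\phi$ and continue. Property 3 can occur at most $|M|$ times. When $\theta=0$, property 2 implies that $\phi_{j+1}$ is not a linear combination of the preceding forms, which can happen at most $2|M|$ times. Hence the process stops with $r\le3|M|$.

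Let $x\in B$. If $w(x)\notin W_r$, the first nonzero number among $\phi_1(w(x)),\dots,\phi_r(w(x))$ is negative, so $L_\omega(x)=+\infty$. If $w(x)\in W_r$, the process stopped with $\theta=1$. Then $\Omega_{r+1}\bullet G(x)+v-f(x)\le0$, that is, $L_\omega(x)\ge v$. $\square$

## 3 Optimality Conditions for Mixed-Integer Convex Copositive Problems

We first compare problem (3) with its finite relaxations

$$\inf f(x)\quad\text{s.t.}\quad x\in S,\qquad\big(t^\top G(x)t,\ e_k^\top G(x)t\big)\succeq0\quad\forall(t,k)\in M. \tag{11}$$

**Theorem 2** *Consider problem (3), where $G$ satisfies (2), $f$ is quasiconvex, and $h(S)\le h<\infty$.*

*(a) If (3) is infeasible, then so is (11) for some $M$ with $|M|\le h$.*

*(b) If (3) is feasible, then (3) and (11) have the same optimal value for some $M$ with $|M|\le h-1$. In particular, a feasible point of (3) is optimal iff it is optimal in some relaxation (11) with $|M|\le h-1$.*

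*Proof* Let $v\in[-\infty,+\infty]$ be the optimal value of (3), and put $B:=\{x\in C:f(x)<v\}$. The convex set $B\cap X$ is disjoint from $S$. By Lemma 2, the set $S$ is covered by convex sets $H_1,\dots,H_h$ that are disjoint from $B\cap X$.

Each set $B\cap H_s$ is convex and disjoint from $X$. By (2), the set $\operatorname{conv}G(B\cap H_s)$ contains no copositive matrix. Lemma 1 gives a finite $M_s$ with $B\cap H_s\cap X(M_s)=\emptyset$. Therefore the finitely many convex sets

$$B,\qquad X(\{\mu\}),\quad\mu\in M_1\cup\dots\cup M_h,$$

have no common point in $S$. Choose at most $h$ of them with the same property, and let $M$ consist of the marked indices of the chosen sets. Then $S\cap B\cap X(M)=\emptyset$.

In case (a), $B=C\supset S$, so (11) is infeasible. In case (b), all the sets $X(\{\mu\})$ contain $S\cap X\ne\emptyset$. Hence $B$ was chosen, and $|M|\le h-1$. The value of (11) is at least $v$ by the choice of $M$, and at most $v$ because $X\subset X(M)$. The last assertion follows from this equality and the same inclusion. $\square$

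We now turn to multipliers. For problem (1) and a chain $\omega$, put

$$\varphi_\omega(z):=\inf\{L_\omega(z,y):\ y\in\mathbb R^d,\ (z,y)\in C\},\qquad z\in\mathbb R^q,$$

with $\inf\emptyset=+\infty$. The following theorem is our main optimality criterion.

**Theorem 3** *Consider problem (1), where $f$ is convex and $G$ satisfies (2). A feasible point $x^0$ is optimal iff there exist a set $M$ of marked indices with*

$$|M|\le2^q(d+1)-1$$

*and chains $\omega_1,\dots,\omega_{2^q}$ on $M$ such that*

$$\max_{1\le s\le2^q}\varphi_{\omega_s}(z)\ge f(x^0)\qquad\forall z\in\mathbb Z^q. \tag{12}$$

*Each chain can be chosen to use at most $n$ elements of $M$ and to have length at most $3n$.*

*Proof* *Necessity.* Let $v=f(x^0)$ be the optimal value. By Theorem 2 and (8), there is $M$ of the stated size such that $f\ge v$ on $S\cap X(M)$. The convex set

$$Z:=\{z\in\mathbb R^q:\ (z,y)\in X(M)\text{ and }f(z,y)<v\text{ for some }y\}$$

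contains no integer point. Since $h(\mathbb Z^q)=2^q$, Lemma 2 gives convex sets $H_1,\dots,H_{2^q}\subset\mathbb R^q$ that cover $\mathbb Z^q$ and are disjoint from $Z$. Put $B_s:=C\cap(H_s\times\mathbb R^d)$.

For each $s$, the convex sets

$$\{x\in B_s:f(x)<v\},\qquad X(\{\mu\}),\quad\mu\in M,$$

have empty intersection. By Helly's theorem, so do at most $n+1$ of them. The first set is among these, because $X\ne\emptyset$. Thus $f\ge v$ on $B_s\cap X(M_s)$ for some $M_s\subset M$ with $|M_s|\le n$.

Lemma 3 gives a chain $\omega_s$ on $M_s$ of length at most $3n$ with $L_{\omega_s}\ge v$ on $B_s$. Hence $\varphi_{\omega_s}\ge v$ on $H_s$, and (12) follows.

*Sufficiency.* Let $(z,y)$ be feasible, and choose $s$ with $\varphi_{\omega_s}(z)\ge f(x^0)$. By Proposition 1,

$$f(z,y)\ge L_{\omega_s}(z,y)\ge\varphi_{\omega_s}(z)\ge f(x^0).\qquad\square$$

For linear problems, the minimization over $y$ can be replaced by equations.

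**Theorem 4** *Let problem (1) be linear. A feasible point $x^0$ is optimal iff there exist a set $M$ of at most $2^q(d+1)-1$ marked indices and chains $\omega_1,\dots,\omega_{2^q}$ on $M$ with the following two properties. First, each of these chains $(\Omega_1,\dots,\Omega_{r+1})$ satisfies*

$$\Omega_j\bullet A_m=0\quad(j=1,\dots,r),\qquad\Omega_{r+1}\bullet A_m=c_m,\qquad m=q+1,\dots,n. \tag{13}$$

*Second, no $z\in\mathbb Z^q$ solves the system*

$$L_{\omega_s}(z,0)<c^\top x^0,\qquad s=1,\dots,2^q. \tag{14}$$

*Proof* Under (13), $L_\omega(z,y)$ does not depend on $y$, so the second property is the same as (12). This gives sufficiency. For necessity, we modify the chains of Theorem 3 so that they satisfy (13).

Suppose that one of them, $\omega$, violates (13), and let $\Omega_j$ be its first member that does so. The numbers $\Omega_l\bullet\mathcal A(z,y)$, $l<j$, depend only on $z$. If they all vanish, then $\varphi_\omega(z)=-\infty$. Indeed, for $j\le r$ we can choose $y$ with $\Omega_j\bullet\mathcal A(z,y)>0$, and for $j=r+1$ the function $L_\omega(z,\cdot)$ is affine and nonconstant. We also have $\varphi_\omega(z)=-\infty$ if the first nonzero number among them is positive. Thus $\varphi_\omega(z)\ge c^\top x^0$ is possible only if there is a first nonzero number and it is negative.

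By Proposition 1, this does not happen at $z=z^0$, where $x^0=(z^0,y^0)$. Hence a chain $\bar\omega$ attaining the maximum in (12) at $z^0$ satisfies (13).

Replace each violating chain $\omega$ by the sequence consisting of $\Omega_1,\dots,\Omega_{j-1}$ followed by all members of $\bar\omega$. This is a chain on $M$ satisfying (13). Its function $\varphi$ equals $+\infty$ wherever $\varphi_\omega\ge c^\top x^0$, so (12) is preserved. $\square$

The solution set of (14) is a finite union of sets defined by linear equations and strict linear inequalities in the $q$ integer variables. No matrix cone occurs in it. Without integer variables, we obtain the following statement.

**Corollary 1** *Let problem (1) be linear with $q=0$. A point $x^0\in X$ is optimal iff there is a chain of length $r\le n$ on at most $n$ marked indices such that*

$$\Omega_j\bullet A_m=0,\qquad j=1,\dots,r,\quad m=0,1,\dots,n, \tag{15}$$

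*and $\Omega=\Omega_{r+1}$ satisfies (5). For every such chain, $t(i)\in T_{im}$ for all $i\in I_r$.*

*Proof* Equations (15) and (5) give $L_\omega\equiv c^\top x^0$, so they imply optimality.

Conversely, let $x^0$ be optimal and take the chain of Theorem 4. From $L_\omega(x^0)\ge c^\top x^0$ and Proposition 1 we get $\omega[\mathcal A(x^0)]=0$. Thus $\Omega_j\bullet\mathcal A(x^0)=0$ for all $j\le r+1$. Together with (13), this gives (15) and (5). Deleting the members $\Omega_j$, $j\le r$, for which $I_j=I_{j-1}$ leaves a chain of length at most $|M|\le n$.

The last assertion follows from (15) and Proposition 1, applied to $D=\mathcal A(x)$ with $x\in X$. $\square$

Writing each $t(i)$, $i\in I_r$, as a convex combination of the vertices $\tau(j)$ in the second sum of (9) brings $\Omega_{r+1}$ to the form (4). This recovers Theorem 1.

Carathéodory's theorem alone would reduce the number of nonzero terms in (4) to $n$. One would still need a separate proof that the remaining vectors $\tau(j)$ are immobile. In Corollary 1, equations (15) are that proof, and they use the same $n$ indices. For comparison, $2n$ levels with $n+1$ new indices each, as in [13, 15], give a count of order $n^2$.

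There is also a form with gradients for nonlinear data. Given a chain, put

$$g_j(x):=\Omega_j\bullet G(x),\qquad C_0:=C,\qquad C_j:=\{x\in C_{j-1}:g_j(x)=0\}.$$

**Corollary 2** *In problem (1), let $q=0$ and $C=\mathbb R^n$. Suppose that $f$ is differentiable and that $G$ has real-analytic entries. A point $x^0\in X$ is optimal iff there is a chain on at most $n$ marked indices such that $g_j(x^0)=0$ for $j=1,\dots,r+1$ and*

$$\nabla g_j(x^0)\perp C_{j-1}-x^0\quad(j=1,\dots,r),\qquad\nabla f(x^0)-\nabla g_{r+1}(x^0)\perp C_r-x^0. \tag{16}$$

*For such a chain, $C_1,\dots,C_r$ are affine subspaces.*

*Proof* Here condition (12) says that

$$g_j\le0\ \text{ on }C_{j-1}\quad(j=1,\dots,r),\qquad f-g_{r+1}\ge f(x^0)\ \text{ on }C_r. \tag{17}$$

By Proposition 1, it forces $g_j(x^0)=0$ for all $j\le r+1$. Assuming these equalities, we show that (16) and (17) are equivalent, one value of $j$ at a time.

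Suppose that $C_{j-1}$ is an affine subspace on which $a_i\circ G$ is affine for all $i\in I_{j-1}$. This holds for $j=1$. For points of $C_{j-1}$, the copositive matrix $\Delta$ in (2) then satisfies $a_i(\Delta)=0$, and hence $b_i(\Delta)\ge0$, for $i\in I_{j-1}$. Therefore every term of $g_j$ is concave on $C_{j-1}$. It follows that the $j$-th conditions in (16) and (17) are equivalent. This includes $j=r+1$.

Suppose that they hold and $j\le r$. Then $C_j$ is the set of maximizers of $g_j$ on $C_{j-1}$, so it is convex. An analytic function vanishing on a nondegenerate segment vanishes on its line, so $C_j$ is an affine subspace. On $C_j$ the concave terms of $g_j$ have a constant sum, and each of them is therefore affine. This gives the induction hypothesis for $j+1$. $\square$

For compact problems we can also bound the number of indices that need a mark. We call $t^\top G(x)t\ge0$ an *ordinary* inequality.

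**Proposition 2** *Let problem (1) be feasible, with $C$ compact and $f$, $G$ continuous. Then the copositive constraint can be replaced, without changing the optimal value, by at most $2^q(d+1)-1$ inequalities, of which at most $2^qd$ are marked and the others are ordinary.*

*Proof* Let $v$ be the optimal value, and let $Z_0$ be the finite set of vectors $z$ that occur in optimal solutions. The set

$$\{(z,y)\in S:\ z\notin Z_0,\ f(z,y)\le v\}$$

is compact and disjoint from $X$. Hence finitely many ordinary inequalities exclude all its points.

Apply Lemma 2 to $\mathbb Z^q$ and the projection of $\{x\in X:f(x)<v\}$ onto $\mathbb R^q$. It splits $Z_0$ into at most $2^q$ classes whose convex hulls miss this projection. Consider a nonempty class $\{z^1,\dots,z^N\}$ with barycenter $\bar z$, and choose optimal points $x^l=(z^l,y^l)$. Problem (3) with $S$ replaced by $C\cap(\{\bar z\}\times\mathbb R^d)$ is feasible and has value at least $v$. This set has Helly number at most $d+1$. By Theorem 2, some $M$ with $|M|\le d$ gives $f(\bar z,y)\ge v$ whenever $(\bar z,y)\in X(M)$.

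If some $(z^l,y)\in X(M)$ had $f(z^l,y)<v$, its average with the other $N-1$ chosen optimal points would contradict this bound. Thus $d$ marked inequalities suffice for each class.

We now have a finite relaxation with value $v$ and at most $2^qd$ marked inequalities. Selecting a subfamily by (8), as in the proof of Theorem 2, completes the proof. $\square$

## 4 Examples

### 4.1 Marks and Chains Are Needed

**Example 1** Consider the problem

$$\min z_1\quad\text{s.t.}\quad\begin{pmatrix}z_1&-1\\-1&z_2\end{pmatrix}\in\mathcal{COP},\quad z\in\mathbb Z^2.$$

The constraint says that $z\ge0$ and $z_1z_2\ge1$, so the optimal value is $1$. The integer point $(2,2)$ is strictly feasible, and there are no immobile indices. Nevertheless, any finite set of ordinary inequalities is satisfied by $(0,N)$ for large $N$. The corresponding relaxation has value at most $0$.

The marked index $(e_1,2)$ gives $(z_1,-1)\succeq0$, that is, $z_1>0$. This relaxation is exact. The chain $(e_1e_1^\top,\ e_1e_2^\top,\ 0)$ has $L_\omega=+\infty$ for $z_1\le0$, and the zero chain of length zero has $L_\omega=z_1$. Together they verify (12).

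**Example 2** Let $q=0$, $d=4$, $C=\mathbb R^4$, $f(x)=x_1+x_3$ and

$$G(x)=\begin{pmatrix}-x_1^2&x_3+x_1x_2\\x_3+x_1x_2&x_4-x_2^2\end{pmatrix}.$$

The function $t^\top G(x)t=-(t_1x_1-t_2x_2)^2+2t_1t_2x_3+t_2^2x_4$ is concave in $x$. The feasible set is given by $x_1=0$, $x_3\ge0$, $x_4\ge x_2^2$, and $x^0=0$ is optimal.

No single matrix $\Omega$, of any form, serves as a multiplier. The derivative of $f-\Omega\bullet G$ with respect to $x_1$ at $x^0$ is always $1$. Moreover, this function is always unbounded below: if the coefficients of $x_3$ and $x_4$ vanish, it has the form $\alpha x_1^2+x_1(1-x_2)$.

In contrast, the chain $(e_1e_1^\top,\ e_1e_2^\top)$ has $L_\omega(x)=+\infty$ for $x_1\ne0$ and $L_\omega(x)=0$ for $x_1=0$.

### 4.2 Sharpness of the Bounds

Given affine functions $\ell_k$, $k\in P$, let $\mathcal A(x)$ have diagonal entries $\ell_k(x)$ and all other entries equal to $1$. This matrix is copositive iff all $\ell_k(x)\ge0$.

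Suppose that all $\ell_k(x)\ge-1$ and that a marked inequality with index $t$ fails at $x$. Then $\mathcal A(x)t$ has a negative entry $\ell_k(x)t_k+1-t_k$. For this $k$ we have $\ell_k(x)<0$ and $t_k>1/2$. A vector of $T$ has at most one entry greater than $1/2$, so we obtain the following fact.

> **(E)** Suppose that all $\ell_k\ge-1$ at the points $x^1,\dots,x^N$, and that each $\ell_k$ is negative at no more than one of them. Then each marked inequality excludes at most one of these points.

For $\zeta\in\{0,1\}^q$, put

$$\delta_\zeta(z):=\sum_{i:\,\zeta_i=0}z_i+\sum_{i:\,\zeta_i=1}(1-z_i).$$

On $\{0,1\}^q$ this is the Hamming distance from $\zeta$. Every $z\in\mathbb Z^q$ has $\delta_\zeta(z)\le0$ for some $\zeta$: take $\zeta_i=1$ exactly when $z_i\ge1$.

**Example 3** The numbers of indices and of chains in Theorems 3 and 4 cannot be lowered. We adapt the usual extremal configuration for (8). Put $y_0:=1-\sum_{j=1}^dy_j$, and form $\mathcal A(x)$ as above from the $2^q(d+1)-1$ functions

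$$\ell_{\zeta,j}(z,y):=2\delta_\zeta(z)-y_j,\qquad\zeta\in\{0,1\}^q,\quad0\le j\le d,\quad(\zeta,j)\ne(0,0).$$

Let $f(z,y):=-\sum_{i=1}^qz_i-\sum_{j=1}^dy_j$.

Let $(z,y)$ be feasible. Summation over $j$ gives $\delta_\zeta(z)>0$ for every $\zeta\ne0$. Hence $\sum_iz_i=\delta_0(z)\le0$, and $y_j\le2\delta_0(z)\le0$ for $j\ge1$. Thus $f(z,y)\ge0$, and the feasible point $x^0=0$ is optimal.

Let $y^0:=0$, and let $y^1,\dots,y^d$ be the coordinate vectors of $\mathbb R^d$. For $(\zeta,j)\ne(0,0)$, the point $(\zeta,y^j)$ has negative cost. At this point $\ell_{\zeta,j}=-1$, and all the other functions are nonnegative. An exact relaxation must exclude every such point. By (E), it needs $2^q(d+1)-1$ marked indices. The same holds for the set $M$ in (12), since Proposition 1 and (12) imply that (11) is exact.

For linear data, the set $\{x:L_\omega(x)\ge0\}$ is convex, being the preimage of the cone of lexicographically nonnegative vectors under an affine map. Suppose that $\varphi_\omega\ge0$ at two different points of $\{0,1\}^q$, with midpoint $\bar z$. Then $L_\omega(\bar z,0)\ge0$. But $\delta_\zeta(\bar z)\ge1/2$ for all $\zeta$, so $(\bar z,0)\in X$, while $f(\bar z,0)<0$. This contradicts Proposition 1. Therefore $2^q$ chains are needed.

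**Example 4** The Helly number in Theorem 2(a) is the right bound for each set $S$. Suppose that $h(S)\ge h\ge2$. Then there is an inclusion-minimal family of convex sets $B_1,\dots,B_N$, with $N\ge h$, without a common point in $S$. Choose $x^i\in S\cap\bigcap_{l\ne i}B_l$. The polytopes

$$R_i:=\operatorname{conv}\{x^l:l\ne i\}\subset B_i$$

have no common point in $S$.

Describe each $R_i$ by finitely many inequalities $\ell_k\ge0$, scaled so that $\ell_k(x^i)\ge-1$, and form $\mathcal A(x)$ from all of them. The resulting problem is infeasible. By (E), an infeasible relaxation (11) needs at least $N$ marked indices. In particular, no uniform bound exists when $h(S)=\infty$.

**Example 5** The number $2^qd$ in Proposition 2 is attained. Let $d\ge1$, $C=[0,1]^q\times[-1,1]^d$, $f(z,y)=\sum_jy_j$ and $p=2^qd+1$. Label the first $p-1$ coordinates by the pairs $(\zeta,j)$ with $\zeta\in\{0,1\}^q$ and $1\le j\le d$. Let the leading block of order $p-1$ of $G(x)$ have zero diagonal and all other entries $1$. Put $G_{pp}=1$ and

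$$G_{(\zeta,j),p}=G_{p,(\zeta,j)}=y_j+\delta_\zeta(z).$$

The matrix is copositive iff all these last entries are nonnegative. Every point $(\zeta,0)$ is optimal, with value $0$.

On $T$, the form $t^\top G(\zeta,0)t$ vanishes only at $e_1,\dots,e_{p-1}$. At these indices $t^\top G(x)t$ vanishes for all $x$. Hence, for small $\varepsilon>0$, the point $(\zeta,-\varepsilon y^j)$ satisfies any given finite system of ordinary and marked inequalities that does not use the marked index $(e_{(\zeta,j)},p)$. Its cost is negative. Thus every exact finite relaxation contains all these $2^qd$ marked inequalities, however many ordinary ones it has.

### 4.3 Other Index Cones

Let $K\subset\mathbb R^p$ be a closed convex cone. Consider the constraint $t^\top G(x)t\ge0$ for all $t\in K$, where each of these functions is concave in $x$. A marked index is now a pair $(t,w)$ with $t\in K$ and $w$ in the tangent cone $\operatorname{cl}(K+\mathbb Rt)$. Its inequality is $(t^\top Dt,\ w^\top Dt)\succeq0$.

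If $K$ is polyhedral, then $K=Q\mathbb R^N_+$ for some matrix $Q$. The results of Section 3 apply to $Q^\top G(x)Q$, with the same bounds. The case $K=\mathbb R^p$ covers mixed-integer convex semidefinite problems. No other closed convex cone allows a finite reduction of this kind.

**Proposition 3** *Let $K$ be a nonpolyhedral closed convex cone. Then there is a linear problem with index cone $K$ and one continuous variable that has an optimal solution, while every relaxation by finitely many marked inequalities has a smaller value.*

*Proof* By Mirkil's theorem [20], a closed convex cone is polyhedral if all its linear images in $\mathbb R^2$ are closed. Hence $\pi(K)$ is not closed for some linear map $\pi=(\pi_0,\pi_1):\mathbb R^p\to\mathbb R^2$. A point of $\operatorname{cl}\pi(K)\setminus\pi(K)$ is nonzero and lies on a supporting line of $\pi(K)$. After a change of coordinates in the plane, we may therefore assume that

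$$\pi_0\ge0\ \text{ on }K,\qquad(0,1)\in\operatorname{cl}\pi(K)\setminus\pi(K).$$

In particular, $\pi_1(t)\le0$ whenever $t\in K$ and $\pi_0(t)=0$.

Minimize $x\in\mathbb R$ subject to

$$t^\top\mathcal A(x)t:=\pi_0(t)\big(\pi_0(t)+x\pi_1(t)\big)\ge0\qquad\forall t\in K.$$

The point $0$ is feasible. Each $x<0$ violates the constraint at any $t\in K$ with $\pi(t)$ close enough to $(0,1)$. Hence $0$ is optimal.

Consider a marked index $(t,w)$. If $\pi_0(t)>0$, then $t^\top\mathcal A(x)t>0$ for all $x$ near $0$. If $\pi_0(t)=0$, then $\pi_0(w)\ge0$, and for $x\le0$ we have

$$t^\top\mathcal A(x)t=0,\qquad w^\top\mathcal A(x)t=\tfrac12x\,\pi_0(w)\pi_1(t)\ge0.$$

Thus any finite set of marked inequalities is satisfied by some $x<0$. $\square$

## 5 Dual Formulations: Completely Positive Multipliers and Chains

The Lagrangian dual of (1) uses one completely positive multiplier. One can strengthen it, in the spirit of [4], by taking several multipliers and using the best one for each integer vector $z$. Examples 1 and 2 show that a gap may remain for every finite number of multipliers. We therefore consider the problem

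$$\sup_{\omega_1,\dots,\omega_{2^q}}\ \ \inf_{z\in\mathbb Z^q}\ \ \max_{1\le s\le2^q}\varphi_{\omega_s}(z), \tag{18}$$

in which the $\omega_s$ range over chains on finite sets of marked indices.

**Proposition 4** *Let $f$ be convex and let $G$ satisfy (2). Then problems (1) and (18) have the same optimal value in $[-\infty,+\infty]$, and the supremum in (18) is attained. If the value is finite, it is attained by chains satisfying the size bounds of Theorem 3.*

*Proof* Let $v$ be the value of (1). By Proposition 1, every feasible $(z,y)$ and every chain satisfy $\varphi_\omega(z)\le f(z,y)$. Hence the value of (18) is at most $v$. This settles the case $v=-\infty$.

The necessity proof of Theorem 3 used only that the problem is feasible and that $v$ is finite. It did not use attainment in (1). This settles the case $v\in\mathbb R$.

Let $v=+\infty$. By Theorem 2(a), there is a finite $M$ such that the projection of $X(M)$ onto $\mathbb R^q$ contains no integer point. By Lemma 2, $\mathbb Z^q$ is covered by $2^q$ convex sets $H_s$ that miss this projection. Each set $B_s:=C\cap(H_s\times\mathbb R^d)$ is disjoint from $X(M)$. Lemma 3, applied with the zero objective and the lower bound $1$, gives a chain $\omega_s$ with $\omega_s[G(x)]\le-1$ on $B_s$. Append the zero matrix as a new last member. The resulting chain has value $-\infty$ on $G(B_s)$, so its function $\varphi$ equals $+\infty$ on $H_s$. These chains give the value $+\infty$ in (18). $\square$

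There is also an exact primal relaxation with closed cones. The marked inequality (6) follows from copositivity of the matrix

$$\begin{pmatrix}t^\top Dt&e_k^\top Dt\\e_k^\top Dt&D_{kk}\end{pmatrix}, \tag{19}$$

which in turn follows from copositivity of $D$. Hence Theorem 2 remains true when each marked inequality is replaced by copositivity of (19).

A matrix of order two with diagonal entries $a,a'$ and off-diagonal entry $b$ is copositive iff $a,a'\ge0$ and $\xi^2\le aa'$ for some $\xi\le b$. Consequently, every feasible linear problem (1) has a mixed-integer second-order cone relaxation with the same value and at most $2^q(d+1)-1$ three-dimensional cones, whatever the order $p$.

## 6 Conclusions and Future Work

The CQ-free criterion of [16] extends to convex copositive problems with integer variables, and the immobile indices need not be given in advance. The key point is that a marked inequality is both valid and convex. Finitely many such inequalities exclude any convex set of noncopositive matrices, and Helly-type theorems then reduce their number to the one known for finite systems. For feasible problems (1) this number is $2^q(d+1)-1$, and $2^q$ chains of multipliers suffice. Both bounds are attained by linear problems.

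These are existence results. As in [16], the criteria concern a point already known to be feasible, and we have not given an algorithm for finding the indices. We leave the following questions open:

- Can the marked indices be computed efficiently from a few strictly feasible subproblems? For unbounded integer variables, this would require a constructive replacement for Lemma 2.
- What is the best bound on the length of the chains in Theorem 3? We do not claim that $3n$ is optimal.
- How many marked indices are needed when the order $p$ is small compared with the number of variables?

## References

1. Ahmed, F., Dür, M., Still, G.: Copositive programming via semi-infinite optimization. J. Optim. Theory Appl. **159**, 322–340 (2013)
2. Averkov, G.: On maximal $S$-free sets and the Helly number for the family of $S$-convex sets. SIAM J. Discrete Math. **27**, 1610–1624 (2013)
3. Averkov, G., Weismantel, R.: Transversal numbers over subsets of linear spaces. Adv. Geom. **12**, 19–28 (2012)
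4. Baes, M., Oertel, T., Weismantel, R.: Duality for mixed-integer convex minimization. Math. Program. **158**, 547–564 (2016)
5. Basu, A., Conforti, M., Cornuéjols, G., Weismantel, R., Weltge, S.: Optimality certificates for convex minimization and Helly numbers. Oper. Res. Lett. **45**, 671–674 (2017)
6. Borwein, J.M.: Direct theorems in semi-infinite convex programming. Math. Program. **21**, 301–318 (1981)
7. Borwein, J.M., Wolkowicz, H.: Regularizing the abstract convex program. J. Math. Anal. Appl. **83**, 495–530 (1981)
8. Doignon, J.-P.: Convexity in cristallographical lattices. J. Geom. **3**, 71–85 (1973)
9. Dür, M., Rendl, F.: Conic optimization: a survey with special focus on copositive optimization and binary quadratic problems. EURO J. Comput. Optim. **9**, 100021 (2021)
10. Hoffman, A.J.: Binding constraints and Helly numbers. Ann. New York Acad. Sci. **319**, 284–288 (1979)
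11. Kocuk, B., Morán R., D.A.: On subadditive duality for conic mixed-integer programs. SIAM J. Optim. **29**, 2320–2336 (2019)
12. Kostyukova, O.I., Tchemisova, T.V.: On equivalent representations and properties of faces of the cone of copositive matrices. arXiv:2012.03610 (2020)
13. Kostyukova, O.I., Tchemisova, T.V.: On strong duality in linear copositive programming. J. Global Optim. **83**, 457–480 (2022); arXiv:2004.09865
14. Kostyukova, O.I., Tchemisova, T.V.: Regularization algorithms for linear copositive problems. RAIRO Oper. Res. **56**, 1353–1371 (2022)
15. Kostyukova, O.I., Tchemisova, T.V.: An exact explicit dual for the linear copositive programming problem. Optim. Lett. **17**, 107–120 (2023)
16. Kostyukova, O.I., Tchemisova, T.V., Dudina, O.S.: Immobile indices and CQ-free optimality criteria for linear copositive programming problems. Set-Valued Var. Anal. **28**, 89–107 (2020)
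17. Levin, V.L.: Application of E. Helly's theorem to convex programming, problems of best approximation and related questions. Math. USSR Sb. **8**, 235–247 (1969)
18. Liu, M., Pataki, G.: Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. Math. Program. **167**, 435–480 (2018)
19. Martínez-Legaz, J.-E.: Lexicographical order, inequality systems and optimization. In: System Modelling and Optimization, Lecture Notes in Control and Information Sciences, vol. 59, pp. 203–212. Springer, Berlin (1984)
20. Mirkil, H.: New characterizations of polyhedral cones. Canad. J. Math. **9**, 1–4 (1957)
21. Morán R., D.A., Dey, S.S., Vielma, J.P.: A strong dual for conic mixed-integer programs. SIAM J. Optim. **22**, 1136–1150 (2012)
22. Ramana, M.V.: An exact duality theory for semidefinite programming and its complexity implications. Math. Program. **77**, 129–162 (1997)
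23. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
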